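\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}[1]{\textnormal{W[#1]}}
\newcommand{\Line}{\mathsf{Line}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\problem}[3]{\begin{quote}\textsc{#1}\\[3pt]
\textbf{Input:} #2\\[2pt]\textbf{Question:} #3\end{quote}}

\title{Parameterized Equivalence of All Fixed Depths\\ for Neural Network Verification on Integer Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
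Verifying a ReLU network with $\ell$ layers and $d$ real inputs is W[$\ell-1$]-hard with respect to~$d$. Froese, Grillo, Hertrich, and Stargalla asked whether each layer accounts for exactly one level of the W-hierarchy. We show that the hierarchy of depths collapses when the inputs are integers and all numbers are encoded in binary.

For every fixed $\ell\ge2$, deciding whether an $\ell$-layer network is positive at some integer point of a given box is equivalent, under parameterized reductions, to the case of one hidden layer. The problem lies in W[P] and is W[SAT]-hard, hence hard for every level W[$t$]. Hardness for one hidden layer holds even if just two inputs are integers and the others are real. For counting the positive integer points, no hidden layer is needed: under parameterized Turing reductions, every fixed depth is equivalent to a single linear inequality. Thus, counting lattice points in a simplex is \#W[SAT]-hard with respect to the dimension. We also reduce the decision problem to the Frobenius problem, which is therefore W[SAT]-hard with respect to the number of coins.

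The main tool is a planar lattice whose short vectors evaluate Boolean formulas. For real inputs, we prove containment in W[SAT] at every fixed depth, but we do not settle W[$\ell-1$]-completeness.
\end{abstract}

\section{Introduction}
A neural network with rectified linear unit (ReLU) activations is easy to evaluate at one input and difficult to analyze on a set of inputs. The basic task in \emph{network verification} is to find an input at which the output violates a specification. Its simplest form is \emph{positivity}: does the computed function $f$ take a positive value? Verification is NP-hard~\cite{Katz}, and so is positivity with one hidden layer~\cite{FGS}.

For a network with $d$ inputs, $\ell$ layers, and width $n$, one can inspect all $\bigO(n^{(\ell-1)d})$ linear regions. Froese, Grillo, Hertrich, and Stargalla~\cite{FGHS} showed that $d$ is unlikely to leave the exponent: positivity with $\ell$ layers is W[$\ell-1$]-hard with respect to $d$. This suggests that the depth of a network plays the role that weft plays for Boolean circuits. Their central open question is whether the problem is W[$\ell-1$]-complete. They also ask whether the 2-layer case is W[2]-hard or lies in some W[$t$], and whether the 3-layer case lies in W[P].

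The same questions arise when the inputs are integers, as they are for counts and for fixed-point data. The known bounds look the same in this setting. The networks constructed in~\cite{FGHS} have integer witnesses, and enumeration still works if each region is handled by Lenstra's algorithm~\cite{Lenstra}. One might therefore expect the same hierarchy of depths.

\subsection{Our Contributions}
We prove that, on integer inputs, all fixed depths $\ell\ge2$ have the same parameterized complexity, and that they are hard for the entire W-hierarchy. Table~\ref{tab:results} gives an overview.

\paragraph{Network Verification.}
For fixed $\ell$, we turn an $\ell$-layer network with $d$ bounded integer inputs into a 2-layer network with $\bigO(\ell^2d^3)$ bounded integer inputs such that positivity is preserved. This is a parameterized reduction, and the problems are W[SAT]-hard (Theorem~\ref{thm:collapse}). Two integer inputs, with all others real, suffice for the hardness (Theorem~\ref{thm:two}).

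\paragraph{Counting.}
For counting the positive integer inputs in a box, the remaining hidden layer can be removed as well. Under parameterized Turing reductions, the problem for any fixed depth is equivalent to counting the lattice points of a simplex (Theorem~\ref{thm:count}). Barvinok~\cite{Barvinok} solves the latter problem in polynomial time in every fixed dimension. We find that it is \#W[SAT]-hard with respect to the dimension.

\paragraph{Frobenius Problem.}
Integer positivity at any fixed depth reduces to the Frobenius problem parameterized by the number of coins (Theorem~\ref{thm:frob}). This problem is polynomial-time solvable for every fixed number of coins~\cite{Kannan,BW}, and it follows that it is W[SAT]-hard.

\paragraph{Real Inputs.}
Positivity on real inputs lies in W[SAT] for every fixed depth (Theorem~\ref{thm:upper}). This answers the question of~\cite{FGHS} about W[P]. It also shows that one hidden layer with two integer inputs is at least as hard to verify as any fixed number of layers with real inputs only.

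\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Problem} & \textbf{Hardness} & \textbf{Containment or equivalence}\\ \hline
Real positivity, $\ell\ge2$ & W[$\ell-1$] \cite{FGHS} & in W[SAT] (\ref{thm:upper})\\
Integer positivity, $\ell\ge2$ & W[SAT] (\ref{thm:collapse}) & equivalent to $\ell=2$ (\ref{thm:collapse}), in W[P] (\ref{thm:upper})\\
Integer counting, $\ell\ge1$ & \#W[SAT] (\ref{thm:count}) & equivalent to $\ell=1$ (\ref{thm:count})\\
Frobenius problem & W[SAT] (\ref{thm:frob}) & in XP \cite{Kannan,BW}\\ \hline
\end{tabular}
\caption{Results for the parameter $d$, with theorem numbers. The depth $\ell$ is fixed and numbers are in binary. The row on counting refers to Turing reductions.}
\label{tab:results}
\end{table}

All hardness results rest on one construction, given in Section~\ref{sec:gadget}. A Boolean formula can be evaluated by nested arithmetic and harmonic means. Rational interpolation computes these means if its nodes are clustered according to the formula. Substituting a large number for the variable then turns the interpolation conditions into one congruence in two unknowns. The slope of its small solutions reveals the value of the formula.

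The reductions produce numbers with polynomially many bits, so they say nothing about weights or input ranges given in unary. The degree of their running time grows with $\ell$. The completeness question of~\cite{FGHS} for real inputs is not resolved here.

\subsection{Further Related Work}
Verification of quantized networks against bit-vector specifications is PSPACE-hard~\cite{HLZ}. In our setting, the neurons compute exactly and only the inputs are integers. Herrmann~\cite{Herrmann} proved W[1]-hardness of integer quadratic programming with respect to the number of variables. With an unbounded number of coins, the Frobenius problem is $\Sigma_2^P$-complete; see~\cite{Rothvoss}.

We take spike functions, and the idea of multiplying biases by a new input, from~\cite{FGHS}. The closest work to Sections~\ref{sec:count} and~\ref{sec:frob} is that of Nguyen and Pak~\cite{NP1}. They store a list in the residues of the convergents of a continued fraction, and they recognize convergents by lattice-free parallelograms. We use both ideas. Encoding functions by lattice point counts of translated polytopes goes back to~\cite{EH,NP2}. None of our results assumes the Exponential Time Hypothesis, whose refutation was recently announced (see~\cite{AfterETH}).

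\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and denote the input bit-length by $N$. The letter $\rho$ stands for a computable function that may change between occurrences.

\paragraph{ReLU Networks.}
An $\ell$-layer network computes $f=A_\ell\circ\phi\circ A_{\ell-1}\circ\dots\circ\phi\circ A_1\colon\R^d\to\R$. Here the $A_i$ are rational affine maps, and $\phi$ applies $z\mapsto\max(0,z)$ to each coordinate. There are $\ell-1$ hidden layers. Let $q$ be a common denominator of all weights and biases. Multiplying the weights of $A_i$ by $q$ and its biases by $q^i$ multiplies $f$ by $q^\ell$, so we assume integer coefficients. Since $z=\max(0,z)-\max(0,-z)$, layers can be added without changing $f$.

\paragraph{Parameterized Complexity.}
We follow~\cite{FG}. For a parameter $k$, \emph{FPT-time} means $\rho(k)N^{\bigO(1)}$. A parameterized (many-one or Turing) reduction runs in FPT-time and only creates instances with parameter at most $\rho(k)$. The class W[SAT] consists of the problems that reduce to deciding whether a Boolean formula has a satisfying assignment with exactly $k$ true variables. A counting problem is \emph{\#W[SAT]-hard} if counting these assignments has a parameterized Turing reduction to it. We have
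\[\textnormal{FPT}\subseteq\W{1}\subseteq\W{2}\subseteq\dots\subseteq\W{SAT}\subseteq\W{P}.\]
A problem is in W[P] if it can be solved in FPT-time with $\rho(k)\log N$ nondeterministic bits. Integer linear feasibility is solvable in FPT-time with respect to the number of variables~\cite{Lenstra}.

\paragraph{Formulas.}
A \emph{selection} is a tuple $j\in[n]^k$ with $k\ge1$. A \emph{formula} over selections is a binary tree of AND- and OR-nodes. Each leaf is a test ``$j_i\in A$'', where $A\subseteq[n]$ is given by its characteristic vector. Constants are such tests, and negations can be moved into the leaves. A \emph{formula number} is an expression
\[c(j)=c_0+w_1F_1(j)+\dots+w_sF_s(j)\]
with formulas $F_b$, positive integers $w_b$, and $c_0\in\Z$. We call it \emph{positive} if $c_0\ge1$.

\paragraph{Shallow Maps.}
A map associated with an instance of size $N$ and parameter $d$ is \emph{shallow} if one can construct, in FPT-time, a circuit for it with fan-in two and depth $\bigO(\log N)+\rho(d)$. Unfolding the circuit gives a Boolean formula of size $\rho(d)N^{\bigO(1)}$ for each output bit. A composition of constantly many shallow maps is shallow.

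Comparisons and lookups in a list have logarithmic depth. The sum and the product of $m$ integers with $m$ bits have polynomial-time constructible circuits of depth $\bigO(\log m)$~\cite{BCH}. A \emph{short program} performs at most $\rho(d)$ additions, subtractions, multiplications, and branchings on signs, starting from integers with $\rho(d)\poly(N)$ bits. Short programs are shallow. Indeed, along each branch, every intermediate value is a fixed polynomial of size at most $\rho(d)$. We evaluate all these polynomials in parallel as sums of monomials and select the branch whose tests succeed.

\subsection{Problem Definitions}
Let $f\colon\R^d\to\R$ be given by an $\ell$-layer network, and let $R,\beta,\gamma_1,\dots,\gamma_d$ be positive integers in binary. We consider the following problems with parameter $d$.
\begin{itemize}
\item \textsc{$\ell$-Layer Real Positivity}: Is $f(x)>0$ for some $x\in\R^d$?
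\item \textsc{$\ell$-Layer Integer Positivity}: Is $f(x)>0$ for some $x\in\{0,\dots,R\}^d$?
\item \textsc{\#Knapsack}: How many $x\in\Z_{\ge0}^d$ satisfy $\gamma^\top x\le\beta$?
\item \textsc{Frobenius}: Given $\gcd(\gamma_1,\dots,\gamma_d)=1$, is there an integer $y\ge\beta$ that is not of the form $\gamma^\top x$ with $x\in\Z_{\ge0}^d$?
\end{itemize}
A prefix \# on a decision problem asks for the number of solutions. Our reductions pass through the following problem, whose parameter is $k+d+m$.

\problem{Formula System}
{An $m\times(d+1)$ matrix $A$ of formula numbers over $[n]^k$, and a bound $R$.}
{Is there a pair $(j,x)\in[n]^k\times\{0,\dots,R\}^d$ with $A(j)\binom{x}{1}\ge0$?}

\begin{lemma}\label{lem:wsat}
Satisfiability of a formula over $[n]^k$ is \W{SAT}-complete with respect to $k$. Moreover, \textsc{Formula System} is \W{SAT}-hard and \textsc{\#Formula System} is \textnormal{\#}\W{SAT}-hard.
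\end{lemma}
\begin{proof}
In a Boolean formula with variables $z_1,\dots,z_n$, replace $z_b$ by $\bigvee_i(j_i=b)$. For each $i<k$, add the condition $\bigvee_b(j_i=b\wedge j_{i+1}>b)$. The satisfying selections of the resulting formula $F$ correspond bijectively to the satisfying assignments of weight $k$. They are the solutions of the formula system $F(j)-1\ge0$ with $d=0$.

For containment, use a Boolean variable for each event $j_i=b$, write each leaf as a disjunction of these variables, and require a true variable for each $i$. Assignments of weight $k$ are then selections.
\end{proof}

\section{Algorithmic Upper Bounds}\label{sec:upper}
We start by describing the linear regions of a network by formulas. This gives the following containments, and it is the first step of the depth collapse.

\begin{theorem}\label{thm:upper}
For every fixed $\ell\ge2$, \textsc{$\ell$-Layer Real Positivity} is in \W{SAT} and \textsc{$\ell$-Layer Integer Positivity} is in \W{P}.
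\end{theorem}

\begin{proposition}\label{prop:regions}
For every fixed $\ell\ge2$, \textsc{$\ell$-Layer Integer Positivity} has a parameterized reduction to \textsc{Formula System} with the same $d$, with $k=2d(\ell-1)$, and with $m=k+2$. The reduction preserves the number of solutions.
\end{proposition}

Both proofs use the vertical decomposition of an arrangement (see~\cite{CEGS}). We spell it out because we need unique names for its cells and shallow circuits for their descriptions. Let $h=(h_1,\dots,h_n)$ be a list of affine functions on $\R^d$ with integer coefficients. A \emph{label} is an element of $[2^d(n+4)]^{2d}$.

\begin{lemma}\label{lem:cells}
Given $h$ and $R$, one can assign to each label $\lambda$ a validity bit, a system $P_\lambda$ of $2d$ strict or weak linear inequalities with integer coefficients, and a vector $s_\lambda\in\{-1,0,1\}^n$ such that:
\begin{enumerate}
\item Every $x\in[-R,R]^d$ satisfies $P_\lambda$ for exactly one valid $\lambda$, and then $s_\lambda=\sgn h(x)$.
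\item The map from $(h,R,\lambda)$ to these data is shallow.
\end{enumerate}
\end{lemma}
\begin{proof}
For $d=0$, the empty label is valid, and $s_\lambda$ lists the signs of the constants $h_i$.

For $d\ge1$, append $x_d-R-1$ and $x_d+R+1$ to the list. Let $\alpha_i$ be the coefficient of $x_d$ in $h_i$, and write $\lambda=(p,q,\lambda')$. The label is invalid unless $p$ and $q$ are positions in the list with $\alpha_p\alpha_q\ne0$. We call $h_p$ and $h_q$ the \emph{pivots}. Apply the construction recursively to $\lambda'$ and the list of all functions
\[\alpha_ph_i-\alpha_ih_p\qquad\text{and}\qquad\alpha_qh_i-\alpha_ih_q,\]
which do not depend on $x_d$. No list in the recursion is longer than $2^d(n+4)$. Multiply the two signs returned for $i$ by $\sgn\alpha_p$ and $\sgn\alpha_q$, respectively, and call the results $s_i^-$ and $s_i^+$. The label is valid if $\lambda'$ is valid and the following hold:
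\begin{itemize}
\item[(a)] $s_i^-s_i^+\ge0$ for all $i$;
\item[(b)] $p$ is the least $i$ with $\alpha_i\ne0$ and $s_i^-=0$, and $q$ is the least $i$ with $\alpha_i\ne0$ and $s_i^+=0$.
\end{itemize}
The system $P_\lambda$ extends $P_{\lambda'}$ by $0\le h_p(x)\le0$ if $p=q$, and by $\alpha_qh_q(x)<0<\alpha_ph_p(x)$ otherwise. Set $(s_\lambda)_i=\sgn(s_i^-+s_i^+)$.

To prove the first claim, fix $x$ and consider the line through $x$ in the direction of the last coordinate. Each $h_i$ with $\alpha_i\ne0$ has one root on this line, and there are roots on both sides of $x$. Given $p$ and $q$, let $x^-$ and $x^+$ be the roots of $h_p$ and $h_q$. By induction, $x$ satisfies $P_{\lambda'}$ for exactly one valid $\lambda'$, and for this label $s_i^\pm=\sgn h_i(x^\pm)$. So (a) says that no root lies strictly between $x^-$ and $x^+$, and (b) names each endpoint by its least index. The new inequalities say that $x=x^-=x^+$ if $p=q$, and that $x$ lies strictly above $x^-$ and strictly below $x^+$ otherwise. Exactly one pair $(p,q)$ meets these conditions. For this pair, (a) gives $\sgn h_i(x)=\sgn(s_i^-+s_i^+)$.

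For the second claim, note that each position in each list descends from one original or appended function through a sequence of choices between two pivots. These data are given by a fixed table. We look them up for all $2d$ pivots in parallel and fetch the corresponding original or appended functions. After that, the coefficients at any position are computed by a short program. The same holds for its signs, which depend on its at most $2^{d+1}$ descendants, and for its part of (a) and (b). Validity is a conjunction over all positions. Hence the map is shallow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regions}]
Pad all hidden layers to the same width. A selection $j$ consists of one label per hidden layer. Apply Lemma~\ref{lem:cells} to the preactivations of the first layer and the first label. Keep the functions with positive sign, replace the others by zero, and apply $A_2$. This gives a list of affine functions with $\poly(N)$-bit coefficients, to which we apply the lemma with the second label. Continuing in this way, we end with one affine function $f_j$.

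Let $S_j$ consist of the $\ell-1$ systems $P_\lambda$, the inequality $f_j(x)>0$, and a constant inequality that holds if and only if all labels are valid. By induction over the layers, every $x\in[-R,R]^d$ satisfies the systems $P_\lambda$ of exactly one tuple $j$ of valid labels, and then $f(x)=f_j(x)$. Thus $x$ satisfies exactly one $S_j$ if $f(x)>0$, and none otherwise.

The map $j\mapsto S_j$ is a composition of $\bigO(\ell)$ shallow maps. On integer points, we may replace each strict inequality $g>0$ by $g-1\ge0$. Add a large constant to each coefficient to make it nonnegative, and unfold the circuits for its bits. The binary digits of the $j_i$ are admissible leaves. This writes each coefficient as a formula number of size $\rho(d)N^{\bigO(\ell)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For integer inputs, guess $j$, compute $S_j$, and apply Lenstra's algorithm to $S_j$ and the box.

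For real inputs, the positive points with a given activation pattern are described by linear inequalities of size $\poly(N)$. So we can compute an $R$ with $\poly(N)$ bits such that, if there is a positive point, there is one in $[-R,R]^d$~\cite[Chapter~10]{Schrijver}. Fourier--Motzkin elimination tests by a short program whether $S_j$ has a real solution in this box. The outcome is therefore a formula in $j$ that can be constructed in FPT-time, and Lemma~\ref{lem:wsat} applies.
\end{proof}

\section{Reduction from Formulas to Planar Lattices}\label{sec:gadget}
This section contains the construction behind all our hardness results. It replaces a formula number, however deeply nested, by a lattice that depends on $j$ only through a sum of $k$ table entries.

\begin{proposition}\label{prop:gadget}
Given a positive formula number $c$ over $[n]^k$ and an integer $Z\ge2$ in binary, one can compute in polynomial time positive integers $M,H$ and tables $a_1,\dots,a_k\colon[n]\to\Z_{\ge0}$ with the following property. For every selection $j$, the lattice
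\[\Lambda_j=\Big\{(u,v)\in\Z^2:\ v\equiv(u+v)\sum_{i=1}^ka_i(j_i)\pmod M\Big\}\]
contains a vector $(u_j,v_j)$ with $1\le u_j\le H$ and $|v_j/u_j-c(j)|\le1/Z$. Moreover, every vector in $\Lambda_j\cap[-ZH,ZH]^2$ is an integer multiple of $(u_j,v_j)$.
\end{proposition}

We need two lemmas. A \emph{mean tree} is a binary tree with positive rational values at its leaves. Each inner node takes either the arithmetic mean $(x+y)/2$ or the harmonic mean $2xy/(x+y)$ of the values of its children. The first lemma is a quantitative form of the classical correspondence between formulas and series-parallel circuits~\cite{Shannon}.

\begin{lemma}\label{lem:means}
Given $c$ and $Z$ as above, one can construct in polynomial time a mean tree whose root value is within $1/(2Z)$ of $c(j)$ for every $j$. Each leaf takes at most two values and depends on only one coordinate of $j$.
\end{lemma}
\begin{proof}
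Treat $c_0$ as the weight of a true formula, and pad with false formulas. Then $c=\sum_{b=1}^sw_bF_b$, where $s\ge2$ is a power of two. Let $h$ bound the depths of the $F_b$, and set $\kappa_b=sw_b/2$ and $D=2^{h+2}Z\max_b\kappa_b^2$.

In $F_b$, give true leaves the value $D$ and false leaves the value $1/D$. Replace OR by the arithmetic mean, which lies between half the maximum and the maximum. Replace AND by the harmonic mean, which lies between the minimum and twice the minimum. By induction, the root value $x_b$ is at least $D/2^h$ if $F_b$ is true, and at most $2^h/D$ otherwise. The harmonic mean of $x_b$ and $\kappa_b$ equals $2\kappa_b-2\kappa_b^2/(x_b+\kappa_b)$ and is at most $2x_b$. Hence it differs from $2\kappa_bF_b=sw_bF_b$ by at most $2^{h+1}\kappa_b^2/D\le1/(2Z)$. Average these $s$ values by a complete binary tree of arithmetic means.
\end{proof}

Next, we evaluate a mean tree by rational interpolation. To a node $g$ with value $x$, assign the line $\mathcal L_g=\Q\cdot(1,x)$ in $\Q^2$. Give every inner node a new middle child. This child is a leaf, with the line $\Q\cdot(0,1)$ below an arithmetic mean and the line $\Q\cdot(1,0)$ below a harmonic mean. Number the children of $g$ as $g_0,g_1,g_2$. If the subtree of $g$ has $r_g$ inner nodes, then it has $2r_g+1$ leaves. Let $r$ be the total number of inner nodes.

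A node $g$ of depth $h$ has an address $(i_0,\dots,i_{h-1})\in\{0,1,2\}^h$. With a formal variable $\eps$, set
\[t_g=i_0+i_1\eps+\dots+i_{h-1}\eps^{h-1}.\]
Call $P\in\Z[\eps,t]^2$ an \emph{interpolant} if it has degree at most $r$ in $t$, it is not divisible by $\eps$, and for every leaf $e$ all coefficients of $P(\eps,t_e)\in\Z[\eps]^2$ lie in $\mathcal L_e$. The next proof tracks vanishing orders along a tree, as in the theory of limit linear series~\cite{EisenbudHarris}.

\begin{lemma}\label{lem:interp}
In every interpolant, the coefficient of $\eps^0t^r$ is a nonzero vector on the line of the root.
\end{lemma}
\begin{proof}
For a node $g$ of depth $h$, let $P_g$ be $P(\eps,t_g+\eps^ht)$ divided by the largest possible power of $\eps$. Then $\bar P_g(t)=P_g(0,t)$ is nonzero. We prove from the leaves upwards:
\begin{equation}\label{eq:claim}
\deg\bar P_g\ge r_g,\text{ and in case of equality the leading coefficient lies in }\mathcal L_g.
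\end{equation}
At the root, the degree is at most $r$, so \eqref{eq:claim} implies the lemma. At a leaf, \eqref{eq:claim} holds because $r_g=0$ and $\bar P_g(0)\in\mathcal L_g$.

Let $g$ be an inner node and $i\in\{0,1,2\}$. Write $P_g=\sum_s\pi_s(\eps)(t-i)^s$, and let $s^*$ be the least $s$ with $\pi_s(0)\ne0$. This is the vanishing order of $\bar P_g$ at $i$. The polynomial $P_{g_i}$ is obtained from $P_g(\eps,i+\eps t)=\sum_s\eps^s\pi_s(\eps)t^s$ by dividing by a power of $\eps$ with exponent at most $s^*$. Therefore
\[r_{g_i}\le\deg\bar P_{g_i}\le s^*.\]
If $s^*=r_{g_i}$, then the leading coefficient of $\bar P_{g_i}$ is $\pi_{s^*}(0)$, and it lies in $\mathcal L_{g_i}$ by induction. Consequently,
\[\bar P_g(t)=t^{r_{g_0}}(t-1)^{r_{g_1}}(t-2)^{r_{g_2}}\,Q(t),\qquad Q(i)\in\mathcal L_{g_i}\quad(i=0,1,2),\]
for a nonzero $Q\in\Q[t]^2$. Here $Q(i)=0$ if $s^*>r_{g_i}$.

Since $\mathcal L_{g_0}\ne\mathcal L_{g_1}$, the polynomial $Q$ is not constant. As $r_g=1+\sum_ir_{g_i}$, the inequality in \eqref{eq:claim} follows. In case of equality, $Q$ has degree one. Write $Q(0)=\alpha(1,x)$ and $Q(2)=\alpha'(1,y)$, where $x$ and $y$ are the values of $g_0$ and $g_2$. Then $2Q(1)=(\alpha+\alpha',\alpha x+\alpha'y)$, and the leading coefficient is $\frac12(\alpha'-\alpha,\alpha'y-\alpha x)$.

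At an arithmetic node, $Q(1)\in\mathcal L_{g_1}$ means $\alpha=-\alpha'$, so the leading coefficient is $\alpha'(1,(x+y)/2)$. At a harmonic node, it means $\alpha=-\alpha'y/x$, so the leading coefficient is $\frac{\alpha'}{2x}(x+y,2xy)$. In both cases it lies in $\mathcal L_g$.
\end{proof}

It remains to pass from polynomials to integers. This follows the usual analogy between rational interpolation and rational number reconstruction~\cite[Chapter~5]{GG}.

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
Take the tree from Lemma~\ref{lem:means} and add the middle leaves. For each leaf, write $\mathcal L_e=\Q\cdot(\mu_e,\nu_e)$ with coprime nonnegative integers. Let $A$ be the largest of these integers over the at most two possibilities per leaf.

\textbf{A small interpolant.} Fix $j$. For $P=(U,V)$, the conditions $\mu_eV(\eps,t_e)=\nu_eU(\eps,t_e)$ are $2r+1$ homogeneous linear equations over $\Z[\eps]$ in $2r+2$ unknown coefficients. Each matrix entry has degree at most $r^2$, and the absolute values of its coefficients sum to at most $A(2r)^r$. By Cramer's rule, there is a nonzero solution whose entries are zero or, up to sign, minors. Dividing by a power of $\eps$ gives an interpolant of degree at most $3r^3$ in $\eps$. The absolute values of all its coefficients sum to at most
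\[\Gamma=(2r+2)!\,\big(A(2r)^r\big)^{2r+1}.\]
The reduction does not compute $P$. It only uses these bounds, which do not depend on $j$.

\textbf{The lattice.} Set
\[T=8\Gamma^2Z,\qquad\hat\Gamma=T^{4r^3}\Gamma,\qquad B=5\cdot16^r\hat\Gamma^2Z,\qquad\theta_e=T^rt_e(1/T).\]
The $\theta_e$ are integers in $[0,3T^r]\subseteq[0,B/2]$. They are distinct, because the addresses of two leaves give different digits in base $T$. Let $\Delta$ be the product of all $|\theta_e-\theta_{e'}|$ with $e\ne e'$ and of all possible values of $\mu_e+\nu_e$. Define
\[m_e=\Delta(B-\theta_e)+1,\qquad M=\prod_em_e,\qquad H=\hat\Gamma(2\Delta B)^r.\]
Each $m_e$ is coprime to $\Delta$. A common prime divisor of $m_e$ and $m_{e'}$ would divide $\Delta(\theta_e-\theta_{e'})$ and hence $\Delta$. So the $m_e$ are pairwise coprime. From $M\ge(\Delta B/2)^{2r+1}$ we obtain
\begin{equation}\label{eq:gap}
\frac M{H^2}\ge\frac{\Delta B}{2\cdot16^r\hat\Gamma^2}>2Z.
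\end{equation}
Assign each leaf to the coordinate of $j$ on which it depends, and constant leaves to the first coordinate. Define $a_i(j_i)\in[0,M)$ by the Chinese remainder theorem: modulo $m_e$, it is $\nu_e(\mu_e+\nu_e)^{-1}$ if $e$ is assigned to $i$, and $0$ otherwise. Then
\[\Lambda_j=\{(u,v)\in\Z^2:\ \mu_ev\equiv\nu_eu\pmod{m_e}\text{ for all leaves }e\}.\]
All these numbers have polynomial length and can be computed in polynomial time.

\textbf{A short vector.} Let $(\hat U(\theta),\hat V(\theta))=T^{4r^3}P(1/T,\theta/T^r)$. These are integer polynomials of degree at most $r$, and the absolute values of their coefficients sum to at most $\hat\Gamma$. With $\theta^*=B+1/\Delta$, the vector
\[(u,v)=\Delta^r\big(\hat U(\theta^*),\hat V(\theta^*)\big)\]
is integral and satisfies $|u|,|v|\le H$. The polynomial $\mu_e\hat V-\nu_e\hat U$ is $\theta-\theta_e$ times an integer polynomial of degree at most $r-1$. Since $m_e=\Delta(\theta^*-\theta_e)$, it follows that $m_e$ divides $\mu_ev-\nu_eu$. Hence $(u,v)\in\Lambda_j$.

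\textbf{Its slope.} Let $(u^0,v^0)$ be the coefficient of $\eps^0t^r$ in $P$. By Lemmas~\ref{lem:means} and~\ref{lem:interp}, $u^0$ is a nonzero integer and $|v^0/u^0-c(j)|\le1/(2Z)$. Put $t^*=\theta^*/T^r\ge T$. The vector $(u,v)$ is a positive multiple of $(t^*)^{-r}P(1/T,t^*)$, which differs from $(u^0,v^0)$ by at most $\Gamma/T\le1/2$ in each coordinate. As $|u^0|,|v^0|\le\Gamma$, we get $u\ne0$ and
\[|v/u-v^0/u^0|\le4\Gamma^2/T=1/(2Z).\]

\textbf{Uniqueness.} Let $(u_j,v_j)$ be the generator of $\Lambda_j\cap\R(u,v)$ with $u_j>0$. It has the required size and slope. For any $(u',v')\in\Lambda_j$, the determinant $uv'-u'v=(u+v)v'-(u'+v')v$ is divisible by $M$. If $|u'|,|v'|\le ZH$, then its absolute value is less than $M$ by \eqref{eq:gap}. So it vanishes, and $(u',v')$ is an integer multiple of $(u_j,v_j)$.
\end{proof}

\section{Hardness and Equivalence of Network Verification Problems}\label{sec:collapse}
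We can now prove the main result.

\begin{theorem}\label{thm:collapse}
For every fixed $\ell\ge2$, the problems \textsc{$\ell$-Layer Integer Positivity}, \textsc{$2$-Layer Integer Positivity}, and \textsc{Formula System} are equivalent under parameterized reductions. They are \W{SAT}-hard. In particular, if one of them lies in \W{$t$}, then $\W{$t$}=\W{SAT}$.
\end{theorem}

We first isolate what one hidden layer has to do. For a finite set $C$ of positive integers, a \emph{spike constraint} on two variables $x,y$ requires that $x\ge1$ and $y=cx$ for some $c\in C$. The parameter of the following problem is the total number of variables and constraints. The sets $C$ are listed explicitly and may be large.

\problem{Spike System}
{Linear inequalities with integer coefficients, spike constraints, and a bound $R$.}
{Is there a solution with all variables in $\{0,\dots,R\}$?}

\begin{lemma}\label{lem:spike}
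\textsc{Spike System} reduces in polynomial time to \textsc{$2$-Layer Integer Positivity} with the same variables and the same solutions.
\end{lemma}
\begin{proof}
Consider the 2-layer network
\[s_C(x,y)=\sum_{c\in C}\big(\max(0,y-cx+1)-2\max(0,y-cx)+\max(0,y-cx-1)\big).\]
This is a spike function as in~\cite{FGHS}, with the position of each spike multiplied by $x$. On integer points it counts the $c\in C$ with $y=cx$, so it lies in $\{0,1\}$ if $x\ge1$. Write all linear inequalities, including the conditions $x\ge1$, as $g\ge0$. Let $U$ be one plus the sum of $|C|$ over all spike constraints, and set
\[f=1+\sum_{\text{spike constraints}}(s_C-1)-U\sum_g\max(0,-g).\]
If an integer point violates an inequality, then $f\le0$ there. Otherwise, $f>0$ holds if and only if all spike constraints are satisfied.
\end{proof}

\begin{proposition}\label{prop:tospike}
\textsc{Formula System} reduces in polynomial time to \textsc{Spike System} with $\bigO(km(d+1))$ variables and constraints.
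\end{proposition}
\begin{proof}
We keep the variables $j$ and $x$ and impose their ranges by inequalities. Every further variable is nonnegative and has an explicit upper bound of polynomial length. We choose the common bound of the spike system above all of these.

\textbf{Lookups.} Given a table $a\colon[n]\to\Z_{\ge0}$ and a variable $1\le s\le S$, we express $y=a(j_i)s$. Choose $L$ larger than $nS$ and all table entries. Introduce variables $\xi,\xi'\in[0,L)$ and
\[X=1+Ls,\qquad Y=j_i+L\xi+L^2\xi'+L^3y.\]
Put a spike constraint on $(X,Y)$ with $C=\{b+L^2a(b):b\in[n]\}$. We have
\[(b+L^2a(b))X=b+L\,bs+L^2a(b)+L^3a(b)s.\]
Comparing digits in base $L$ shows that the constraint can be met if and only if $y=a(j_i)s$. The auxiliary variables are then unique.

\textbf{Lines.} Each entry of the matrix is a positive formula number plus a constant. So it suffices to express $m(d+1)$ products $y=c(j)z$, where $c$ is positive and $z$ is a coordinate of $x$ or the constant $1$. Let $\bar R\ge R$ bound all these numbers $c(j)$. Fix an integer $E\ge1$. Here $E=1$ is enough, but Section~\ref{sec:count} needs a larger value. Apply Proposition~\ref{prop:gadget} to $c$ and $Z=32\bar R^3E$. Let $\Line(u,v)$ be the system
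\[1\le u\le ZH,\quad0\le v\le ZH,\quad y_i=a_i(j_i)(u+v)\ \ (i\in[k]),\quad\sum_iy_i=v+Mw.\]
Since $v<M$, any integer $w$ that satisfies the last equation is nonnegative. Thus the solutions $(u,v)$ are exactly the positive multiples of $(u_j,v_j)$ within the bounds, and the other variables are determined by them.

\textbf{Products.} Set $W=EH$ and $K=8\bar RW$, and impose
\begin{equation}\label{eq:product}
\Line(u,v),\qquad Kz<u\le Kz+W,\qquad|v-Ky|\le K/4.
\end{equation}
The interval $(Kz,Kz+W]$ contains a multiple of $u_j$, because $u_j\le W$. Take any such multiple $u$ and let $v=uv_j/u_j$. Then $u\le9\bar R^2W$ and $0<v\le18\bar R^3W$, so both are at most $ZH$. Moreover,
\[|v-Kc(j)z|\le u/Z+c(j)(u-Kz)\le H+\bar RW\le K/4.\]
Hence \eqref{eq:product} has no solution if $y\ne c(j)z$. If $y=c(j)z$, it has one solution for each multiple of $u_j$ in the interval. We add a separate copy of \eqref{eq:product} for each product. The rows of the formula system then become linear inequalities.
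\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Propositions~\ref{prop:regions} and~\ref{prop:tospike} and Lemma~\ref{lem:spike} reduce $\ell$ layers, via \textsc{Formula System}, to two layers with $\bigO(\ell^2d^3)$ inputs. Adding layers closes the cycle of reductions. Hardness follows from Lemma~\ref{lem:wsat}.
\end{proof}

For the hardness alone, only the two coordinates of the lattice need to be integers.

\begin{theorem}\label{thm:two}
Deciding whether a 2-layer network with binary-encoded weights is positive at some point of $\Z^2\times\R^{d-2}$ is \W{SAT}-hard with respect to $d$.
\end{theorem}
\begin{proof}
Given a formula $F$ over $[n]^k$, apply Proposition~\ref{prop:gadget} to $c=1+F$ and $Z=4$. The inputs are $s,w\in\Z$ and $y_1,\dots,y_k\in\R$. Abbreviate $v=\sum_iy_i-Mw$ and $u=s-v$, and let
\[\mathcal G=\{s-1,\ u-1,\ H-u,\ 4H-v,\ 2v-3u\}.\]
Suppose that $y_i=a_i(j_i)s$ for all $i$. Then $(u,v)$ ranges over $\Lambda_j$ as $s$ and $w$ vary. By Proposition~\ref{prop:gadget}, all functions in $\mathcal G$ can be made nonnegative if and only if $F(j)=1$.

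Let $\sigma_i=\sum_{a}\max(0,1-10k|y_i-as|)$, where $a$ ranges over the distinct entries of the table $a_i$. Each summand is a linear combination of three ReLUs. Define
\[f=\sum_{i=1}^k\sigma_i-(k-1)-2kn\sum_{g\in\mathcal G}\max(0,-g).\]
A satisfying selection gives a point with $f=1$. Conversely, let $f>0$ at some point. Since $\sigma_i\le n$, we have $g>-1/2$ for all $g\in\mathcal G$. Thus $s\ge1$, the spikes in $\sigma_i$ have disjoint supports, and $\sigma_i\le1$. It follows that every $\sigma_i$ is positive, so $|y_i-a_i(j_i)s|<1/(10k)$ for some selection $j$. Replacing each $y_i$ by $a_i(j_i)s$ changes $v$ by less than $1/10$, and each $g\in\mathcal G$ by less than $1/2$. The new values of these functions are integers greater than $-1$. Hence $F(j)=1$.
\end{proof}

\section{Complexity of Counting Positive Inputs}\label{sec:count}
Without a hidden layer, integer positivity is trivial. Counting behaves differently.

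\begin{theorem}\label{thm:count}
For every fixed $\ell\ge1$, the following problems are equivalent under parameterized Turing reductions with respect to $d$, and they are \textnormal{\#}\W{SAT}-hard:
\begin{itemize}
\item \textsc{\#$\ell$-Layer Integer Positivity},
\item counting the lattice points of a polytope in $\R^d$ given by rational inequalities,
\item \textsc{\#Knapsack}.
\end{itemize}
\end{theorem}

We need three lemmas. The first removes the multiplicities created by \eqref{eq:product}, which depend on the unknown numbers $u_j$.

\begin{lemma}\label{lem:normalize}
\textsc{\#Formula System} has a parameterized Turing reduction to \textsc{\#Spike System}.
\end{lemma}
\begin{proof}
Use the construction of Proposition~\ref{prop:tospike}, which has $g=m(d+1)$ products, with $E=10g\,n^k(R+1)^d$. Fix a solution $(j,x)$ and one product. The number $\omega$ of solutions of \eqref{eq:product} differs from $W/u_j\ge E$ by at most one.

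For $X\in\{W,2W\}$, consider the system $\Line(u',v')$, $u'<p\le X$, $u'<q\le X$ in new variables. Its number of solutions is
\[\sigma(X)=\sum_{i\ge1}\max(0,X-iu_j)^2.\]
The polynomial $\psi(t)=t(t-1)(2t-1)/6$ satisfies $\psi(t+1)-\psi(t)=t^2$, and $|\psi|\le1/24$ on $[0,1]$. Let $\vartheta$ be the fractional part of $X/u_j$. Telescoping gives
\[\sigma(X)=u_j^2\big(\psi(X/u_j)-\psi(\vartheta)\big)=\frac{X^3}{3u_j}-\frac{X^2}2+\frac{Xu_j}6-u_j^2\psi(\vartheta).\]
So $\tau=8\sigma(W)-\sigma(2W)+2W^2$ differs from $Wu_j$ by at most $u_j^2\le Wu_j/E$. Therefore $\omega\tau/W^2$ lies between $(1-1/E)^2$ and $(1+1/E)^2$.

Multiply these factors over all $g$ products. The result is within $4g/E$ of $1$. Its sum over all solutions $(j,x)$ thus differs from their number by at most $2/5$. Expanding each $\tau$ writes this sum as a known rational combination of the solution counts of $3^g$ spike systems. We compute the sum with the oracle and round it.
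\end{proof}

Next, we replace a spike function by a single rational number, using the encoding idea of~\cite{NP1}. Let $C=\{c_1<\dots<c_n\}$ and $K=Rc_n+1$. For $x,y\in\{0,\dots,R\}$, the congruence $y\equiv c_ix\pmod K$ is equivalent to $y=c_ix$. Define vectors in $\Z^2$ by
\[e_1=(1,c_1),\quad o_0=(0,1),\quad o_i=o_{i-1}+2Ke_i,\quad e_{i+1}=e_i+(c_{i+1}-c_i)o_i.\]
Their entries have polynomial length. Write $e_i=(q_i,p_i)$, and set $\alpha=p_n/q_n$ and $\delta(q,p)=\alpha q-p$. By induction,
\[\det(e_i,o_i)=\det(e_{i+1},o_i)=1,\qquad e_i\equiv(1,c_i)\pmod K,\qquad q_{i+1}\ge2q_i.\]
The slopes of the $e_i$ increase. The vector $e_n$ is a positive multiple of $e_i$ plus a nonnegative multiple of $o_i$, so $\delta(e_i)\ge0>\delta(o_i)$. We also have the identity
\begin{equation}\label{eq:det}
\det\big((q,p),(q',p')\big)=q'\delta(q,p)-q\,\delta(q',p').
\end{equation}
Apply it to $e_i$ and $o_i$. Since the first coordinate of $o_i$ is at least $2Kq_i$, we obtain
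\begin{equation}\label{eq:approx}
0\le\delta(e_i)<\frac1{2Kq_i}.
\end{equation}

\begin{lemma}\label{lem:parallelogram}
For $x,y\in\{0,\dots,R\}$, the number of pairs $(t,w)\in\Z_{\ge0}^2$ with
\[t<q_1+\dots+q_n\qquad\text{and}\qquad0\le\alpha(Kt+x)-y-Kw<1\]
equals $s_C(x,y)+\sum_i(q_i-1)/K$.
\end{lemma}
\begin{proof}
We have to count the $t$ with $\lfloor\alpha z\rfloor\equiv y\pmod K$, where $z=Kt+x$. Split the range of $t$ into consecutive blocks of lengths $q_1,\dots,q_n$. In block $i$ we have $0\le z<2Kq_i$, so \eqref{eq:approx} gives $0\le\alpha z-p_iz/q_i<1/q_i$. Thus $\lfloor\alpha z\rfloor=\lfloor p_iz/q_i\rfloor$. The condition now says that the remainder of $p_iz-q_iy$ modulo $Kq_i$ lies in $[0,q_i)$.

Since $\gcd(p_i,q_i)=1$, as $t$ runs through the block, this remainder takes each value in $[0,Kq_i)$ congruent to $c_ix-y$ modulo $K$ exactly once. As $q_i\equiv1\pmod K$, the interval $[0,q_i)$ contains $(q_i-1)/K$ of these values, and one more if $y=c_ix$. Summing over $i$ proves the claim.
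\end{proof}

The last lemma is the classical aggregation of equations; see~\cite{Bradley}.

\begin{lemma}\label{lem:aggregate}
Given $m$ linear inequalities with integer coefficients in $z\in\{0,\dots,R\}^d$, one can compute in polynomial time an equation $\gamma^\top w=\beta$ in $\bigO(d+m)$ variables, with positive integers $\gamma_i$ and $\beta\ge2$, such that its nonnegative integer solutions project bijectively onto the solutions $z$.
\end{lemma}
\begin{proof}
Add slack variables to all inequalities, including $z_i\le R$. This gives equations $g_0=\dots=g_{s-1}=0$. Let $U\ge1$ bound the sum of all variables in any solution. Add one more slack variable and the equation $g_s=\sum_iw_i-U=0$. Let $A$ be the sum of the absolute values of all coefficients and constants in $g_0,\dots,g_{s-1}$. Put $Q=4AU$, and define $\gamma$ and $\beta$ by $\gamma^\top w-\beta=\sum_{i=0}^sQ^ig_i(w)$.

Then $|\gamma_i-Q^s|\le Q^s/4$ and $|\beta-UQ^s|\le Q^s/4$. So every nonnegative solution has $\sum_iw_i\le2U$, and therefore $|g_i(w)|<Q$ for $i<s$. Reducing modulo $Q$ repeatedly shows that all $g_i(w)$ vanish. The converse is clear.
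\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By Proposition~\ref{prop:regions} and Lemma~\ref{lem:normalize}, counting at any fixed depth reduces to \textsc{\#Spike System}. By Lemmas~\ref{lem:wsat} and~\ref{lem:normalize}, the latter is \#W[SAT]-hard.

Consider a system with $g$ spike constraints. Its number of solutions is the sum of $\prod s_C$ over the points that satisfy all linear inequalities, including the conditions $x\ge1$. By Lemma~\ref{lem:parallelogram}, each factor is the number of solutions of a bounded linear system in two new variables, minus a known constant. Expanding the product gives $2^g$ counts for linear systems. We clear denominators and make strict inequalities weak. By Lemma~\ref{lem:aggregate}, each count is then the difference of two instances of \textsc{\#Knapsack}, with bounds $\beta$ and $\beta-1$.

Conversely, \textsc{\#Knapsack} is the case $\ell=1$ with $f(x)=\beta+1-\gamma^\top x$ and $R=\beta$. It is also a special case of counting in a polytope. Finally, translate a polytope with integer inequalities $g_i\ge0$ into a box $[0,R]^d$ by an integer vector. Its lattice points are the positive integer inputs of the 2-layer network $1-\sum_i\max(0,-g_i)$.
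\end{proof}

\section{Hardness of the Frobenius Problem}\label{sec:frob}
The Frobenius problem is a surjectivity question for a network with only $d$ neurons: does $\sum_i\gamma_i\max(0,x_i)$ miss a value $y\ge\beta$ on integer inputs? We show that it is at least as hard as positivity at any fixed depth and arbitrary width.

\begin{theorem}\label{thm:frob}
For every fixed $\ell\ge2$, \textsc{$\ell$-Layer Integer Positivity} has a parameterized reduction to \textsc{Frobenius}. Hence \textsc{Frobenius} is \W{SAT}-hard with respect to the number of coins.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:regions} and~\ref{prop:tospike}, it suffices to reduce from \textsc{Spike System}.

\textbf{Step 1: Removing spike constraints.} For a spike constraint on $(x,y)$, use the notation preceding Lemma~\ref{lem:parallelogram}. Keep the inequality $x\ge1$. Introduce $q=x+K\bar q$ and $p=y+K\bar p$ with new variables $\bar q,\bar p\ge0$, and require $c_1q\le p\le\alpha q$. A \emph{blocker} is a point $(q',p')\in\Z^2$ with
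\[0\le q'\le q\qquad\text{and}\qquad-\delta(q,p)\le\delta(q',p')<0.\]
Note that a blocker satisfies $0\le p'\le2\alpha q$. We claim that the spike constraint holds if and only if $(q,p)$ can be chosen so that there is no blocker.

If $y=c_ix$, take $(q,p)=xe_i$. By \eqref{eq:det} and \eqref{eq:approx}, a blocker would satisfy $0<\det(e_i,(q',p'))\le2xq_i\delta(e_i)<1$, which is impossible.

Conversely, suppose that the slope of $(q,p)$ lies strictly between those of $e_i$ and $e_{i+1}$. Both $(e_i,o_i)$ and $(e_{i+1},o_i)$ are bases of $\Z^2$, and the order of the slopes gives
\[(q,p)=\lambda e_i+\mu o_i=\lambda e_{i+1}-\mu'o_i\]
with integers $\lambda,\mu,\mu'\ge1$. The first equation shows that the first coordinate of $o_i$ is at most $q$. The second gives $\delta(q,p)\ge-\delta(o_i)$. So $o_i$ is a blocker. If there is no blocker, then $(q,p)$ is therefore an integer multiple of some $e_i$. This yields $y\equiv c_ix\pmod K$ and proves the claim.

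\textbf{Step 2: One equation.} Collect the original variables and all $\bar q,\bar p$ in a vector $z\in\{0,\dots,R'\}^{d'}$. Choose $R'$ large enough for the choices in Step~1, and keep the original bounds as inequalities. The spike system is infeasible if and only if every $z$ violates a linear inequality or has a blocker.

This condition on $z$ is a disjunction of linear systems over bounded nonnegative integer variables. Add a $0/1$ variable $\eta$ for each alternative and require $\sum\eta\ge1$. Replace each inequality $g\ge0$ of an alternative by $g+U(1-\eta)\ge0$, where $U$ bounds $|g|$. Include the bounds $z_i\le R'$, and apply Lemma~\ref{lem:aggregate} to obtain an equation $\gamma^\top w=\beta$. Put $Y=(R'+1)^{d'}$, and let $\zeta^\top w=\sum_i(R'+1)^{i-1}z_i$. The spike system is infeasible if and only if $\zeta^\top w$ takes every value in $\{0,\dots,Y-1\}$ on the solutions of the equation.

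\textbf{Step 3: The coins.} Let $M=(\beta+1)Y$ and $G=\beta+Y$. Consider the following pairs of a \emph{residue} and a \emph{weight}:
\[\big(\gamma_i+(\beta+1)\zeta_i,\ G\gamma_i\big)\text{ for each }i,\qquad(1,\ G+1),\qquad(\beta+1,\ 1).\]
Every class modulo $M$ has a unique representative $s+(\beta+1)y$ with $0\le s\le\beta$ and $0\le y<Y$. If $s<\beta$, the last two pairs reach this class with total weight $s(G+1)+y\le G\beta$.

Now let $s=\beta$, and consider a combination with multiplicities $(w,w',w'')$ that reaches the class. Reducing modulo $\beta+1$ gives $\gamma^\top w+w'\ge\beta$. The total weight is $G(\gamma^\top w+w')+w'+w''$. It is at most $G\beta$ precisely if $w'=w''=0$ and $\gamma^\top w=\beta$, and then $\zeta^\top w=y$. Conversely, every solution $w$ with $\zeta^\top w=y$ reaches the class with weight $G\beta$. Thus the spike system is feasible if and only if some class requires weight greater than $G\beta$.

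Let $J$ be a multiple of $M$ that exceeds $G\beta$ times the largest residue. Create the coin $M$ and, for each pair, the coin $\text{residue}+J\cdot\text{weight}$. One coin is congruent to $1$ modulo $M$, so their greatest common divisor is $1$. A combination that does not use the coin $M$ has weight at most $G\beta$ if and only if its value is below $J(G\beta+1)$. The least representable number in a class does not use the coin $M$, and subtracting $M$ from it gives the largest non-representable number in that class. Hence the spike system is feasible if and only if some integer at least $J(G\beta+1)-M$ is not representable.

All three steps take polynomial time, and the number of coins is linear in the parameter of the spike system.
\end{proof}

\section{Conclusion}
With binary-encoded weights and integer inputs, the parameterized complexity of positivity does not depend on the fixed number $\ell\ge2$ of layers. For counting, a single linear inequality is already as hard as a network of any fixed depth. Arithmetic on long integers takes over the work of the layers. The same mechanism makes lattice point counting and the Frobenius problem hard for every level of the W-hierarchy.

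Several questions remain. Integer positivity lies between W[SAT] and W[P], and we do not know whether it is complete for either class. The only step of our W[P] algorithm that we cannot make shallow is integer programming in dimension $d$. Our depth reduction has size $N^{\bigO(\ell)}$ for fixed $d$, so it does not cover the case where the depth is a parameter. Finally, Theorem~\ref{thm:two} needs its two integer inputs for the lattice, and it leaves open whether \textsc{2-Layer Real Positivity} is W[2]-hard.

\end{document}
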